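# WHERE THE CURSE OF DIMENSIONALITY ENDS FOR TREE-BASED LABEL PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree that treats its inputs as uncertain can approximate label propagation once it has enough leaves. We ask how many leaves are enough when the number of features $p$ is large. With Gaussian uncertainty, $e^{\Omega(p)}$ leaves are needed even for two points. With uniform uncertainty, polynomially many suffice, and we determine the degree: for $n$ points and error $1/\ln n$, it is $\exp((1+o(1))\sqrt{\ln n})$. More generally, the worst-case error of the best tree with about $p^t$ leaves is, up to logarithmic factors, the probability that a Poisson variable of mean $\ln t$ is at most $\log_t n$. The upper bound is attained by one tree that serves every labeling. The lower bound uses Reed–Solomon codewords as data and holds for every partition into boxes.

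## 1 INTRODUCTION

Kernel density decision trees (KDDTs) replace each input by a probability distribution around it, usually uniform or Gaussian (Good et al., 2022; Good, 2024). A sample can then belong to several leaves, and unlabeled samples can carry labels from one leaf to another. Anonymous (n.d.) builds two semi-supervised leaf assignments on this idea. The smooth one performs label propagation (Zhu & Ghahramani, 2002) with a similarity matrix $K_T$ determined by the tree, and that work studies the convergence of $K_T$ to a matrix $K$ that involves no tree.

Convergence alone does not say whether a tree of reasonable size resembles its limit. For the uniform kernel, cutting along the faces of all supports gives $K_T=K$ with at most $\min\{(2n+1)^p,(2p+1)^n\}$ leaves. Must an approximation also be exponential in $\min(n,p)$?

We show that it need not be. Let $M$ be the worst-case number of leaves needed for error $1/\ln n$. For $p$ at most polynomial in $n$,

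$$\ln\ln M=\min\{\ln p,\ \sqrt{\ln n}\}+o(\sqrt{\ln n}).$$

Thus the size is essentially exponential in the dimension until $p\approx e^{\sqrt{\ln n}}$, and further dimensions barely change its order on this scale. Theorems 1 and 2 give the whole tradeoff between size and error, up to logarithmic factors in the error and in the exponent of the size.

The threshold has an informal explanation. Suppose a tree tries to decide which sample produced a perturbed input. It can afford to record each feature that rules out a $1/t$ fraction of the candidates, but not the many features that each rule out fewer. However, the supports are translates of one another. A support that falls short of most others at one end protrudes at the other end, and landing in the protrusion divides the number of candidates by $t$. That can happen only $\log_t n$ times, so the unrecorded features hold only about $\log_t n$ nats. Testing $t$ random candidates recovers $\ln t$ nats. The two quantities balance at $\ln t=\sqrt{\ln n}$.

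The choice of kernel matters. Section 4 shows that no such threshold exists for the Gaussian kernel, or for the histogram approximation of it used to fit KDDTs.

## 2 RELATED WORK

The closest work is the convergence analysis of Anonymous (n.d.), which gives no bound on tree size. We know of no earlier bound for this problem in high dimension beyond the two exact constructions above.

Other approximation results for trees concern structured targets, such as additive or piecewise smooth functions (Tan et al., 2022; Xu et al., 2026). Fleissner et al. (2024) approximate mixtures with one leaf per component, with guarantees that depend on separation along an axis. Quantization theory studies how to preserve a posterior using cells of arbitrary shape (Lee et al., 2015; Bhatt et al., 2018). Here the data are arbitrary, the components may overlap, and the cells must be boxes.

Several of our tools are borrowed. Counting leaves by the few steps that make progress follows Ehrenfeucht & Haussler (1989), and our first growth phase resembles the choice between a good cut and a dense box in Indyk (2001). The second phase is importance sampling, whose cost is known to be exponential in the missing information (Chatterjee & Diaconis, 2018). Our hard data are scaled codewords of Kautz & Singleton (1964). They hide a planted version of the tribes function (Ben-Or & Linial, 1985), a standard source of lower bounds (O'Donnell & Wimmer, 2007; Jain & Klauck, 2010). The Gaussian example adapts an argument of O'Donnell & Servedio (2007). Our contribution is the Poisson tradeoff, through the volume bound of Lemma 3 and the matching analysis of Lemma 6.

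## 3 METHODS

We first define the error and relate it to leaf value assignment. We then grow a tree, prove a matching lower bound, and locate the critical dimension.

The data are $x_1,\dots,x_n\in\mathbb R^p$, and $f(\cdot,x)$ is the density that represents input $x$. A *box* is a product of intervals. Let $T$ be a finite partition of $\mathbb R^p$ into boxes, such as the leaves of a tree with axis-aligned threshold splits. With $\mu_L(x)=\int_L f(z,x)\,dz$, the matrices of Anonymous (n.d.) are

$$(K_T)_{ik}=\sum_{L\in T}\frac{\mu_L(x_i)\mu_L(x_k)}{\sum_l\mu_L(x_l)},\qquad K_{ik}=\int\frac{f(z,x_i)f(z,x_k)}{\sum_l f(z,x_l)}\,dz,$$

where $0/0=0$. Both are symmetric and stochastic. Define

$$\operatorname{err}(T,u)=\tfrac1n u^\top(K-K_T)u,\qquad \operatorname{err}(T)=\max_{u\in[-1,1]^n}\operatorname{err}(T,u).$$

### 3.1 ERROR AND LEAF VALUE ASSIGNMENT

Draw $I$ uniformly from $[n]$, and then $Z\sim f(\cdot,x_I)$. Conditioning on $T$ means conditioning on the cell that contains $Z$. Given $u$, write $g=E[u_I\mid Z]$ and $g_T=E[u_I\mid T]$.

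**Lemma 1.** *For every $u$, $\operatorname{err}(T,u)=Eg^2-Eg_T^2=E(g-g_T)^2$. In particular, $0\preceq K_T\preceq K\preceq\mathrm{Id}$.*

*Proof.* Bayes' rule gives $Eg^2=u^\top Ku/n$ and $Eg_T^2=u^\top K_Tu/n$. Moreover, $g_T$ is the orthogonal projection of $g$ onto the functions that are constant on cells. $\square$

For labels $u_i=\pm1$, the error is therefore twice the Gini impurity that further splitting could remove.

The error also controls both leaf assignments. Let $U$ index the unlabeled data. Label propagation extends the labels to the vector $y$ satisfying $y_U=(Ky)_U$. By Lemma 1 of Anonymous (n.d.), the smooth assignment predicts on $U$ the solution $y'$ of the same system with $K_T$. The robust objective, before its quadratic relaxation, sums the predicted probability of the true class over labeled samples and the largest predicted probability over unlabeled samples.

**Lemma 2.**

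*(a) Suppose the labels lie in $[-1,1]$ and $(\mathrm{Id}-K)_{UU}\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$. Then $\|y-y'\|^2/n\le\operatorname{err}(T)/\lambda$.*

*(b) For two classes, the best robust objective on $T$ is within $\frac n2\sqrt{\operatorname{err}(T)}$ of the best obtained by smoothing any measurable classifier.*

*(c) Let $u\in\{\pm1\}^n$ be an eigenvector of $K$. Take two copies of each $x_i$ and label one of them $u_i$. Then the root mean square difference between $y$ and $y'$ on the unlabeled copies is at least $\operatorname{err}(T,u)/2$.*

The proof is in Appendix A. Every hard labeling below is an eigenvector of $K$, so by (c) our lower bounds also apply to the pseudo-labels themselves.

### 3.2 TREE GROWTH

For the rest of Section 3 the kernel is uniform. After scaling and shifting each feature, $f(\cdot,x_i)$ is the indicator of $B_i=x_i+[0,1)^p$. Then $g$ is the mean of $u$ over $S=\{i:Z\in B_i\}$. In feature $j$, the points $x_{ij}$ and $x_{ij}+1$ cut the line into at most $2n+1$ half-open *elementary intervals*.

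For integers $32\le t\le n$, set

$$d=\ln t,\qquad H=\lfloor\log_t n\rfloor,\qquad 
\Psi(n,t)=\begin{cases}e^{-d}(ed/H)^H&\text{if }H<d,\\ 1&\text{otherwise.}\end{cases}$$

This is the Chernoff bound for $\Pr[\mathrm{Poisson}(d)\le H]$, and it exceeds that probability by a factor $O(\sqrt d)$.

The first growth phase scans the features once, in order. Each node carries a candidate set $A$, initially $[n]$. At feature $j$, let $\alpha^-$ and $\alpha^+$ be the $\lceil|A|/t\rceil$-th smallest and largest entries of $(x_{kj})_{k\in A}$. Then $\alpha^-\le\alpha^+$. The *core* is the possibly empty interval

$$C=[\alpha^+,\ \alpha^-+1).$$

Using threshold splits, create the following children.

- One child has $z_j\in C$. It *skips* the feature and keeps $A$.
- Each elementary interval outside $C$ gets its own child. It *reads* the feature and keeps only those $k\in A$ with $z_j\in[x_{kj},x_{kj}+1)$.

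Stop when $A$ is empty or all features have been scanned, and call the result $T_0$. For the leaf $L$ containing $Z$, put

$$X=\frac{\operatorname{vol}(L)}{\operatorname{vol}(L\cap B_I)}.$$

Lemma 3 shows that the true support fills a fraction of its leaf that does not deteriorate with $p$.

**Lemma 3.** *The tree $T_0$ has at most $(3np)^{t\ln n+1}$ leaves, and $EX^s\le(1-s)^{-H}$ for every $s\in[0,1)$.*

*Proof.* A read has $z_j<\alpha^+$ or $z_j\ge\alpha^-+1$. Either way it removes at least $|A|/t$ candidates, so a path contains at most $t\ln n+1$ reads. A leaf is determined by its list of reads, each specified by a feature and an elementary interval. Since $1+p(2n+1)\le3np$, the size bound follows.

Condition on $I=i$. The coordinates of $Z$ are now independent, and $i$ always remains in $A$. Call a read *rare* if $Z_j<\alpha^-$ or $Z_j\ge\alpha^++1$. Fewer than $|A|/t$ candidates survive a rare read. Hence the number $N$ of rare reads is at most $H$.

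Fix $Z_1,\dots,Z_{j-1}$. Let $c=|C|\le1$ and $\eta=|C\setminus[x_{ij},x_{ij}+1)|$. We claim that feature $j$ is a rare read with probability at least $\eta$.

- If $\alpha^-\le x_{ij}\le\alpha^+$, then $\eta=0$.
- If $x_{ij}>\alpha^+$, then $\eta\le\min(1,x_{ij}-\alpha^+)=\Pr[Z_j\ge\alpha^++1]$.
- If $x_{ij}<\alpha^-$, then $\eta\le\min(1,\alpha^--x_{ij})=\Pr[Z_j<\alpha^-]$.

Write $X=\prod_jX_j$. A skip has probability $c-\eta$ and gives $X_j=c/(c-\eta)$. A read gives $X_j=1$. Therefore

$$E\big[X_j^s(1-s)^{\mathbf 1\{j\text{ is rare}\}}\ \big|\ I=i,Z_1,\dots,Z_{j-1}\big]\le c^s(c-\eta)^{1-s}+(1-c+\eta)-s\eta\le1.$$

The last step uses the weighted AM–GM inequality $c^s(c-\eta)^{1-s}\le c-(1-s)\eta$. Iterating over $j$ gives $E[X^s(1-s)^N]\le1$, and $N\le H$ completes the proof. $\square$

The second phase tests $t$ random candidates in each leaf. It takes its randomness from the position of $Z$ within an elementary interval, which lets one deterministic tree serve all labelings.

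**Lemma 4.** *There is a tree $T$ refining $T_0$ with $|T|\le(3np)^{t+1}|T_0|$ and $\operatorname{err}(T)\le4E\min(1,X/t)$.*

*Proof.* Fix a leaf $L$ of positive probability, which is necessarily bounded, and condition throughout on $Z\in L$. Set

$$v_i=\frac{\operatorname{vol}(L\cap B_i)}{\operatorname{vol}(L)},\qquad V=\sum_iv_i,\qquad G=\{i:v_i\ge1/t\}.$$

Then $\Pr[I=i]=v_i/V$ and $X=1/v_I$. The point $Z$ has density $|S|/V$ with respect to the uniform distribution on $L$. If $G$ is empty, leave $L$ unsplit. Its conditional error is at most $1=\min(1,X/t)$.

Otherwise, cut $L$ along feature 1 into its at most $2n$ elementary intervals. Cut each of these into $|G|^t$ equal parts, indexed by the sequences $(i_1,\dots,i_t)\in G^t$. Within an elementary interval, neither $S$ nor the density of $Z$ depends on $z_1$. The sequence selected by $Z$ is therefore uniform on $G^t$ and independent of $S$.

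In each part, decide successively whether $z\in B_{i_1},\dots,z\in B_{i_t}$. Each decision is a chain of $2p$ splits and multiplies the number of leaves by at most $2p+1$. So $L$ is cut into at most $2n\cdot n^t(2p+1)^t\le(3np)^{t+1}$ leaves.

For $u\in[-1,1]^n$, define

$$R(u)=\frac{|G|}{t|S|}\sum_{l=1}^t u_{i_l}\mathbf 1\{i_l\in S\}.$$

Given $S$, this estimates the mean of $u$ over $S$ with bias at most $\beta=|S\setminus G|/|S|$ and variance at most $|G|/(t|S|)$.

Let $\hat g=R(u)/R(\mathbf 1)$, or $\hat g=0$ if the denominator vanishes. The factor $|S|$ cancels, so $\hat g$ is constant on each new leaf. Also $|\hat g|\le1$ and

$$\hat g-g=(R(u)-g)+\hat g\,(1-R(\mathbf 1)).$$

Applying the bias and variance bounds to both $u$ and $\mathbf 1$, and using $\beta^2\le\beta$, gives

$$E[(\hat g-g)^2\mid S]\le4\Big(\beta+\frac{|G|}{t|S|}\Big).$$

Now $E\beta=\Pr[I\notin G]$ and $E[1/|S|]\le1/V$. Hence

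$$E(\hat g-g)^2\le4\Big(\Pr[I\notin G]+\sum_{i\in G}\frac{v_i}{V}\cdot\frac1{tv_i}\Big)=4E\min(1,X/t).$$

Average over $L$. By Lemma 1, $g_T$ approximates $g$ at least as well as $\hat g$ does. $\square$

**Theorem 1.** *Let $32\le t\le n$. For any $n$ points in $\mathbb R^p$ there is a tree, constructed without labels, such that*

$$|T|\le(3np)^{2t\ln n}\qquad\text{and}\qquad\operatorname{err}(T)\le4\Psi(n,t).$$

*Proof.* The size bound follows from Lemmas 3 and 4, since $t\ln n+t+2\le2t\ln n$. Because $\min(1,x)\le x^s$, the same lemmas give

$$\operatorname{err}(T)\le4e^{-sd}(1-s)^{-H}.$$

Take $s=\max(0,1-H/d)$. $\square$

Only an upper bound on the number of points was used, so the theorem also covers data sets with fewer than $n$ points.

### 3.3 A MATCHING LOWER BOUND

We first show that a small partition into boxes cannot detect which of many disjoint groups of features avoids a short interval. Write $\mathrm{TV}_T(P,Q)=\frac12\sum_{L\in T}|P(L)-Q(L)|$.

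**Lemma 5.** *Let $\Pi_1,\dots,\Pi_q$ be disjoint sets of features, and let $Q$ be a product distribution under which these features are uniform on $[0,1)$. For $0<\delta<1$, let $P_a$ be $Q$ conditioned on $z_j\ge\delta$ for all $j\in\Pi_a$. Then every partition $T$ into boxes satisfies*

$$\sum_{a=1}^q\mathrm{TV}_T(P_a,Q)\le\frac{\ln|T|}{\ln(1/\delta)}.$$

*Proof.* Fix $L$ with $Q(L)>0$. Let $\lambda_j$ be the $Q$-probability of its $j$-th side, and let $h_a=\sum_{j\in\Pi_a}\ln(1/\lambda_j)$. Then

$$\frac{P_a(L)}{Q(L)}\ge\prod_{j\in\Pi_a}\frac{(\lambda_j-\delta)_+}{(1-\delta)\lambda_j}\ge1-\frac{\delta}{1-\delta}\sum_{j\in\Pi_a}\Big(\frac1{\lambda_j}-1\Big)\ge1-\frac{\delta(e^{h_a}-1)}{1-\delta}.$$

The function $h\mapsto\delta(e^h-1)/(1-\delta)$ is convex. It equals $0$ at $h=0$ and $1$ at $h=\ln(1/\delta)$. Consequently

$$\Big(1-\frac{P_a(L)}{Q(L)}\Big)_+\le\frac{h_a}{\ln(1/\delta)},$$

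where the case $h_a\ge\ln(1/\delta)$ is trivial. Disjointness gives $\sum_ah_a\le\ln(1/Q(L))$.

Multiply by $Q(L)$ and sum over $a$ and $L$. The left side becomes $\sum_a\mathrm{TV}_T(P_a,Q)$. On the right, the entropy $\sum_LQ(L)\ln(1/Q(L))$ is at most $\ln|T|$. $\square$

Next we build data in which every sample has a chance of facing this problem. Let $q$ be a power of two, let $0\le r<k\le q$ and $\omega\ge1$ be integers, and let $0<\delta<1$. Fix distinct elements $e_1,\dots,e_k\in\mathbb F_q$.

Features are indexed by $[k]\times\mathbb F_q\times[\omega]$. There is one sample for each polynomial $a$ over $\mathbb F_q$ of degree at most $r$:

$$x_a=\delta\,\mathbf 1_{F_a},\qquad F_a=\{(s,a(e_s),l):s\in[k],\ l\in[\omega]\}.$$

This gives $q^{r+1}$ points in dimension $kq\omega$. Any additional features are set to zero.

Let $u_a=\chi(a_r)\in\{\pm1\}$, where $a_r$ is the coefficient of degree $r$ and $\chi$ is a nontrivial additive character of $\mathbb F_q$. Adding a fixed polynomial to every sample merely permutes the features. So $K_{aa'}$ depends only on $a-a'$, and the character $u$ is an eigenvector of $K$.

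**Lemma 6.** *Let $\gamma=1-(1-\delta)^\omega$. For every integer $J\ge1$ and every partition $T$ into boxes,*

$$\operatorname{err}(T,u)\ge\Pr[r-J<\mathrm{Bin}(k,\gamma)\le r]\left(1-q^J(1-\gamma)^{k-r}-\frac{2\ln|T|}{q\ln(1/\delta)}\right).$$

*Proof.* Let $W=\{j:Z_j\ge1\}$. Given $I=a$, this set contains each element of $F_a$ independently with probability $\delta$, and nothing else. Call $e_s$ *exposed* if $W$ contains a feature with first index $s$. The number $\rho$ of exposed points has distribution $\mathrm{Bin}(k,\gamma)$.

All sets $F_a$ have the same size. Given $W$, the index $I$ is therefore uniform on the *candidates* $\{a:W\subseteq F_a\}$. These are the polynomials with the indicated values at the exposed points. Given $W$ and $I=a$, the coordinates of $Z$ are independent and uniform on

- $[1,1+\delta)$ for $j\in W$,
- $[\delta,1)$ for $j\in F_a\setminus W$,
- $[0,1)$ for all other $j$.

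Since $W$ is a function of $Z$, adding it to the conditioning can only improve the approximation of $g$. With $\tilde g=E[u_I\mid T,W]$, we get

$$\operatorname{err}(T,u)\ge E(g-\tilde g)^2=E\Big[E[g^2\mid W]-E[\tilde g^2\mid W]\Big].\tag{1}$$

The inner difference is always nonnegative. We bound it for a fixed $W$ with $r-J<\rho\le r$.

*The full input identifies the sample.* There are $q^{r+1-\rho}\le q^J$ candidates, and only candidates can belong to $S$. A candidate $a'\ne I$ disagrees with $I$ at $k-r$ or more evaluation points. It belongs to $S$ only if $Z_j\ge\delta$ throughout $F_{a'}\setminus F_I$, which has probability at most $(1-\gamma)^{k-r}$. When $S=\{I\}$ we have $g^2=1$. Hence

$$E[g^2\mid W]\ge1-q^J(1-\gamma)^{k-r}.\tag{2}$$

*The cell does not identify the label.* Let $W'$ consist of $W$ and the values of $I$ at the first $r-\rho$ unexposed points. Given $W'$, exactly $q$ equally likely polynomials remain. They differ by scalar multiples of the monic polynomial of degree $r$ that vanishes at the $r$ known points.

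Their coefficients $a_r$ therefore run through $\mathbb F_q$, so their labels sum to zero. Any two of them also disagree at every other evaluation point. Thus $F_a=F_\circ\cup\Pi_a$, where $F_\circ\supseteq W$ is common to all of them and the sets $\Pi_a$ are disjoint.

Let $Q$ be the product distribution that is uniform on $[1,1+\delta)$ over $W$, on $[\delta,1)$ over $F_\circ\setminus W$, and on $[0,1)$ elsewhere. Given $W'$ and $I=a$, the law of $Z$ is the distribution $P_a$ of Lemma 5. Writing $g'=E[u_I\mid T,W']$, we obtain

$$E[g'^2\mid W']\le E\big[|g'|\ \big|\ W'\big]=\sum_{L\in T}\Big|\frac1q\sum_au_a\big(P_a(L)-Q(L)\big)\Big|\le\frac{2\ln|T|}{q\ln(1/\delta)}.$$

By Jensen's inequality the same bound holds for $E[\tilde g^2\mid W]$. Substituting this and (2) into (1) proves the lemma. $\square$

**Theorem 2.** *Let $32\le t\le n$, $p\ge5t\ln^2t$ and $\ell=\min(H,\lfloor d\rfloor)\ge1$. There is a set of at most $n$ points in $\mathbb R^p$, with a labeling $u$, such that for every partition $T$ into boxes,*

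$$|T|\le\Big(\frac{p}{8t\ln t}\Big)^{t/16}\quad\Longrightarrow\quad\operatorname{err}(T,u)\ge\frac{\sqrt\ell}{440\ln t}\,\Psi(n,t).$$

*Proof.* Let $q$ be the power of two in $(t/2,t]$, and set

$$r=\ell-1,\qquad k=\lceil d^2\rceil,\qquad\omega=\Big\lfloor\frac p{kq}\Big\rfloor,\qquad\xi=\frac{\ln(4t)}{k-r},\qquad\delta=1-e^{-\xi/\omega}.$$

Since $t\ge32$, we have $k\le t/2<q$. Also $\omega\ge1$ and $q^{r+1}\le t^H\le n$, so the construction fits. Here $1-\gamma=e^{-\xi}$, which gives $(1-\gamma)^{k-r}=1/(4t)$.

From $\omega\ge p/(2kt)$, $k-r\ge k/2$ and $\ln(4t)\le2d$, we get

$$1/\delta\ge\omega/\xi\ge p/(8td).$$

For $J=1$, the parenthesis in Lemma 6 is thus at least $1-\frac14-\frac14=\frac12$.

It remains to bound the binomial probability. We have $\gamma\ge\xi e^{-\xi}$. We also have $r\xi\le2$, because $r\le d-1$ and $k-r\ge d(d-1)$. Using $\binom kr\ge(k-r)^r/r!$ and $\ell!\le e\sqrt\ell(\ell/e)^\ell$,

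$$\Pr[\mathrm{Bin}(k,\gamma)=r]\ge\frac{d^{\ell-1}}{4e^2t\,(\ell-1)!}\ge\frac{\sqrt\ell}{4e^3d}\cdot e^{-d}\Big(\frac{ed}{\ell}\Big)^\ell.$$

If $H<d$, the expression after the dot equals $\Psi$. Otherwise it is at least $e^{\ell-d}\ge1/e=\Psi/e$. Finally, $8e^4<440$. $\square$

### 3.4 THE CRITICAL DIMENSION

Let $M(n,p,\varepsilon)$ be the least number such that every set of at most $n$ points in $\mathbb R^p$ admits a tree with at most that many leaves and error at most $\varepsilon$. Write $\Lambda=\sqrt{\ln n}$, and define

$$\varphi(b)=b-\frac{1+2\ln b}{b}\qquad(b\ge1).$$

This function increases strictly from $\varphi(1)=0$ to infinity. Theorem 3 reads the threshold off the two bounds. The case $\varepsilon=1/\ln n$ has $\tau=0$ and $b_*=1$.

**Theorem 3.** *Let $n\to\infty$, with $\varepsilon=o((\ln n)^{-1/4})$ and $\ln(1/\varepsilon)/\Lambda\to\tau<\infty$. Put $b_*=\varphi^{-1}(\tau)$.*

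*(a) If $\ln p\le e^{o(\Lambda)}$, then*

$$\ln\ln M(n,p,\varepsilon)=\min\{\ln p,\ b_*\Lambda\}+o(\Lambda).$$

*(b) Both the lower and the upper limit of $\ln M(n,p,\varepsilon)/\ln p$ as $p\to\infty$ equal $e^{(b_*+o(1))\Lambda}$.*

*Proof.* Fix $b>0$ with $b\neq1$, and take $t=\lceil e^{b\Lambda}\rceil$. Then $d\sim b\Lambda$ and $H\sim\Lambda/b$. If $b<1$, eventually $\Psi=1$ and $\ell=\lfloor d\rfloor$. If $b>1$, then

$$\ln(1/\Psi)=d-H-H\ln(d/H)=(\varphi(b)+o(1))\Lambda.$$

For $b>b_*$, we eventually have $4\Psi\le\varepsilon$. Theorem 1 then gives

$$\ln M\le2t\ln n\,\ln(3np).\tag{3}$$

For $b<b_*$, the error in Theorem 2 eventually exceeds $\varepsilon$. Indeed, it is $\Omega(\Lambda^{-1/2})$ when $b<1$, and it is $e^{-(\varphi(b)+o(1))\Lambda}$ with $\varphi(b)<\tau$ when $b>1$. So, provided $p\ge5t\ln^2t$,

$$\ln M\ge\frac t{16}\ln\frac p{8t\ln t}\ge\frac{t\ln2}{16}.\tag{4}$$

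Letting $b\to b_*$ in (3) and (4) proves (b).

The upper bound in (a) follows from (3) and the exact grid bound $M\le(2n+1)^p$. For the lower bound, pass to a subsequence on which $\ln p/\Lambda\to\sigma\in[0,\infty]$. If $\sigma>0$, apply (4) with $b\uparrow\min(\sigma,b_*)$. If $\sigma=0$, use $M\ge2$, which is forced by two samples with disjoint supports. $\square$

Theorem 3 requires the error to vanish slowly. Even a fixed error close to 1 does not permit trees of quasi-polynomial size.

**Proposition 1.** *For each fixed $\varepsilon\in(0,1)$ there is $c>0$ such that $\ln\ln M(n,p,\varepsilon)\ge c(\ln n)^{1/3}$ for all large $n$ and all $p\ge e^{(\ln n)^{1/3}}$.*

*Proof.* Fix an integer $C>7/(1-\varepsilon)$ and let $b=\lfloor(\log_2n/(10C))^{1/3}\rfloor$. Use Lemma 6 with

$$q=2^b,\qquad\omega=1,\qquad\delta=\gamma=\tfrac12,\qquad k=16Cb^2,\qquad r=k/2+Cb,\qquad J=2Cb.$$

For large $n$ we have $k\le q$, $kq\le p$ and $q^{r+1}\le2^{10Cb^3}\le n$. By Chebyshev's inequality the binomial probability is at least $1-4/C$. Also $q^J2^{-(k-r)}\le2^{-5Cb^2}\le1/C$. Every partition with at most $2^{q/C}$ cells therefore has error at least $(1-4/C)(1-3/C)>\varepsilon$. $\square$

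## 4 COMPARISON WITH OTHER KERNELS

With the uniform kernel, two points need only $O(p^2)$ leaves for zero error. The experiments of Anonymous (n.d.) use a Gaussian kernel, replaced by a seven-piece histogram during fitting. Both require exponentially many leaves for two points, although the histogram has bounded support.

**Proposition 2.** *Let $f(z,x)=\prod_j\kappa(z_j-x_j)$. Suppose $\kappa$ is Gaussian, or is a histogram with finitely many pieces and a jump between two positive values. Then there is $c=c(\kappa)>0$ with the following property. For all large $p$, there are two points for which every partition into at most $e^{cp}$ boxes has $\operatorname{err}(T,(1,-1))\ge c$.*

The proof is in Appendix B. The histogram fails because a split at an interior jump separates two regions of substantial mass. A split at the edge of the support removes only a thin slice.

## 5 CONCLUSIONS

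For the uniform kernel, the worst-case tradeoff between tree size and fidelity to label propagation follows a Poisson tail, with a threshold at dimension $e^{(1+o(1))\sqrt{\ln n}}$. A single tree built without labels attains this tradeoff up to logarithmic factors. No growth rule can do substantially better, even if it may output arbitrary partitions into boxes.

Two questions remain. For a fixed error and $p=n$, our bounds place $\ln\ln M$ between $\Omega((\ln n)^{1/3})$ and $(1+o(1))\sqrt{\ln n}$, and we have not closed this gap. Our upper bound also uses its own growth rule, so it does not show that greedy impurity reduction attains the same size.

## REFERENCES

Anonymous. Semi-supervised learning of tree-based models using uncertain interpretation of data. Manuscript, n.d.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

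A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031, 2018.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

M. Fleissner, M. Zarvandi, and D. Ghoshdastidar. Explainable clustering of mixture models. arXiv:2411.01576, 2024.

J. H. Good. *Trustworthy Learning using Uncertain Interpretation of Data*. PhD thesis, Carnegie Mellon University, 2024.

J. H. Good, K. Miller, and A. Dubrawski. Kernel density decision trees. *AAAI Spring Symposium*, 2022.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 2001.

R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.

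W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 1964.

J. Lee, M. Raginsky, and P. Moulin. On MMSE estimation from quantized observations in the nonasymptotic regime. arXiv:1504.06029, 2015.

R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.

Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*, 2022.

Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

X. Zhu and Z. Ghahramani. Learning from labeled and unlabeled data with label propagation. Technical report, Carnegie Mellon University, 2002.

## A PROOF OF LEMMA 2

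(a) Put $\mathcal E(v)=v^\top(\mathrm{Id}-K)v/n$, and define $\mathcal E_T$ likewise with $K_T$. Lemma 1 gives $\mathcal E\le\mathcal E_T$. Among extensions of the labels, $y$ and $y'$ are the unique minimizers of $\mathcal E$ and $\mathcal E_T$. Each entry of $y$ is a convex combination of labels, so $y\in[-1,1]^n$.

The vector $y'-y$ is supported on $U$, where $(\mathrm{Id}-K)y$ vanishes. Hence

$$\frac\lambda n\|y'-y\|^2\le\mathcal E(y'-y)=\mathcal E(y')-\mathcal E(y)\le\mathcal E_T(y')-\mathcal E(y)\le\mathcal E_T(y)-\mathcal E(y)\le\operatorname{err}(T).$$

(b) Encode a classifier as $v:\mathbb R^p\to[-1,1]$. After smoothing, its robust objective is $\max_u\frac n2(1+E[u_Iv(Z)])$, where $u$ ranges over the sign vectors that extend the labels. For fixed $u$, the largest value of $E[u_Iv(Z)]$ is $E|g|$. Among classifiers that are constant on cells, it is $E|g_T|$. The difference is at most $E|g-g_T|\le\sqrt{\operatorname{err}(T)}$.

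(c) Write $Ku=\theta u$, where $0\le\theta\le1$. Duplicating the data replaces each matrix by a $2\times2$ block matrix whose blocks equal half the original. The vectors of pseudo-labels therefore satisfy $2y=K(y+u)$ and $2y'=K_T(y'+u)$.

The first equation gives $y+u=\frac2{2-\theta}u$. Subtracting the second from the first,

$$(2\,\mathrm{Id}-K_T)(y-y')=\frac2{2-\theta}(K-K_T)u.$$

Since $\|2\,\mathrm{Id}-K_T\|\le2$, Cauchy–Schwarz gives

$$\|y-y'\|\ge\tfrac12\|(K-K_T)u\|\ge\tfrac12\sqrt n\operatorname{err}(T,u).\qquad\square$$

## B PROOF OF PROPOSITION 2

**Gaussian kernel.** Scale to unit variance, and take the points $\pm\delta\mathbf 1$ with $\delta=p^{-1/2}$. With $\Phi$ the standard normal distribution function,

$$Eg^2\ge(E|g|)^2=(2\Phi(1)-1)^2>0.46.$$

Let $P_\theta=N(\theta\mathbf 1,\mathrm{Id})$, $\zeta=Z-\theta\mathbf 1$ and $m(L)=E_\theta[\zeta\mid Z\in L]$. Then $\partial_\theta P_\theta(L)=P_\theta(L)\sum_jm_j(L)$.

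Coordinates remain independent after conditioning on a box. So for $j\ne j'$,

$$\sum_LP_\theta(L)m_j(L)m_{j'}(L)=E_\theta[\zeta_j\zeta_{j'}]=0.$$

Jensen's inequality gives

$$e^{\|m(L)\|^2}\le E_\theta[e^{\langle m(L),\zeta\rangle}\mid Z\in L]\le e^{\|m(L)\|^2/2}/P_\theta(L),$$

so $\|m(L)\|^2\le2\ln(1/P_\theta(L))$. By Cauchy–Schwarz, these facts imply $\sum_L|\partial_\theta P_\theta(L)|\le\sqrt{2\ln|T|}$. Integrating over $\theta\in[-\delta,\delta]$,

$$Eg_T^2\le E|g_T|=\mathrm{TV}_T(P_\delta,P_{-\delta})\le\sqrt{2\ln|T|/p}.$$

If $|T|\le e^{p/50}$, the error exceeds $0.46-0.2>1/4$.

**Histogram kernel.** Take the points $0$ and $\mathbf 1/p$, and let $P$ be the law of $Z$ given the first. For large $p$, the two coordinate densities differ only on the disjoint *slivers* $[b,b+1/p)$ at the breakpoints $b$. Fix the sliver $\Sigma$ at a jump between positive values $\kappa_-\ne\kappa_+$.

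Let $E_0$ be the event that no coordinate lies in a sliver. Let $E_1$ be the event that exactly one does, and that it lies in $\Sigma$. Then $g=0$ on $E_0$, while on $E_1$

$$g=g_1:=\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}\ne0.$$

Moreover, $P(E_0)=(1-O(1/p))^p\ge2c_0$ for a constant $c_0>0$.

There is positive mass on both sides of $\Sigma$. Hence every interval that does not contain $\Sigma$ has $\kappa$-mass at most some constant $\nu<1$. Call a box *wide* if at least $p/2$ of its sides contain $\Sigma$. The boxes that are not wide have total $P$-mass at most $|T|\nu^{p/2}$. For $|T|\le e^{cp}$, with $c$ small and $p$ large, this is at most $c_0$. The wide boxes thus carry mass at least $c_0$ of $E_0$.

In a wide box $L$, summing over the coordinate that falls in $\Sigma$ gives

$$P(L\cap E_1)\ge\frac p2\cdot\frac{\kappa_+}{p}\,P(L\cap E_0).$$

The value of $g_T$ on $L$ is at distance at least $|g_1|/2$ from either $0$ or $g_1$. The first sample has probability $1/2$, so summing over wide boxes yields

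$$E(g-g_T)^2\ge\frac{c_0\,g_1^2}{8}\min(1,\kappa_+/2).\qquad\square$$
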